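# The Depth-to-Width Interplay under an Attention Mask: A Min-Cut Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine et al. (2020) used the separation rank to predict when self-attention gains more from depth than from width. Their theory has no attention mask, whereas the networks they train are masked. We ask what the mask does to the separation rank. For unnormalized self-attention with residual connections, we show that the answer is a minimum cut, in which a set of tokens is charged for the *rank* of the mask block leaving it. This cut determines the log separation rank up to absolute constants, and up to a depth offset equal to the number of hops needed to reach the output. The result covers every partition of the input, every number of heads, every causal mask, and almost every weighting of a bidirectional mask. Depth acts double-exponentially until it reaches $\log_3(\text{width}\times\text{cut})$, a threshold that can grow with the context length. Deleting attention edges can raise the separation rank. In deep networks, the lower bound holds even for the sign of the output, on an open set of weights.

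## 1 Introduction

Whether parameters are better spent on depth or on width is an old question about neural networks. Levine et al. (2020) addressed it for self-attention through the separation rank, which measures the dependence that a function creates between two parts of its input. In their account, a network of width $d$ benefits double-exponentially from depth up to about $\log_3 d$ layers, after which depth and width contribute alike. They also show that the separation rank is the same for all balanced partitions of the input. Wies et al. (2021) extended the approach to low-rank embeddings.

In both analyses every token attends to every other. In both papers the experiments use decoders, where a causal mask hides the future. Practical models also use sliding windows (Beltagy et al., 2020), strided patterns (Child et al., 2019) and decaying weights (Sun et al., 2023). One might expect a mask to matter little, or only to reduce the dependencies that a network can model. In this paper we ask: **how does the mask enter the depth-to-width interplay?**

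Several lines of work come close. Levine et al. (2018) related the separation rank of convolutional arithmetic circuits to minimum cuts in tensor networks. Razin et al. (2023) bounded that of graph networks with product aggregation by counting walks from the boundary of the partition. Ranks of mask blocks govern fast algorithms for linear attention (Katharopoulos et al., 2020; Dao and Gu, 2024). Communication arguments give lower bounds for finite-precision Transformers on particular tasks (Sanford et al., 2023; Chen et al., 2024). Gai et al. (2026) find the depth that unmasked linear attention of unrestricted width needs to represent a given Gram-polynomial map. We know of no earlier characterization of the separation rank of deep self-attention in terms of its mask.

### 1.1 An overview of our approach and findings

We attach to a mask and a partition a combinatorial quantity $\mathrm{cut}_t$, which measures how many tokens' worth of information the two sides can bring together in $t$ layers. **The depth threshold is $L_{\rm th}=\log_3(d\cdot\mathrm{cut}_1)$, and well above it the log separation rank at depth $L$ is of order $dL\cdot\mathrm{cut}_L$.** Table 1 gives examples.

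| Mask | Partition | Order of $3^{L_{\rm th}}$ | Order of the log separation rank |
|---|---|---|---|
| Causal | two halves | $d\min(N,d_a)$ | $dL\min(N,Ld_a)$ |
| Causal | odd and even | $dN$ | $dLN$ |
| Window $\omega$, global last token | two halves | $d\omega$ | $dL\min(N,L\omega)$ |
| Stride $\omega$ | two halves | $d\min(N,d_a\omega)$ | $dL\min(N,Ld_a\omega)$ |
| Decay $1/(i-j+1)$ | two halves | $dN$ | $dLN$ |

*Table 1: The last output of a network with context length $N$, head dimension $d_a$ and depth $L\ge 2\log_3(dN)+4$. The masks are defined in section 5.*

The upper bound counts the messages that cross a cut. For the lower bound, we make the network route data from both sides to common positions, and analyze the routing by an algebraic max-flow min-cut theorem. The difficulty is that each token needs new routing instructions at every layer, while the weights are shared across tokens and each token stores only $d$ numbers. We show that two scalars per token, updated by attention itself, can supply these instructions for any number of layers.

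## 2 The masked self-attention mechanism

### 2.1 The analyzed architecture

Fix a context length $N$, a width $d$, a number of heads $H$ dividing $d$, and the head dimension $d_a=d/H$. A mask is a matrix $M\in\mathbb R^{N\times N}$ with nonnegative entries. A layer maps $X=(\mathbf x^1,\dots,\mathbf x^N)\in(\mathbb R^d)^N$ to

$$
\mathbf y^i=\mathbf x^i+\sum_{j=1}^N M_{ij}\sum_{h=1}^H\big\langle W^{Q,h}\mathbf x^i,\,W^{K,h}\mathbf x^j\big\rangle\,W^{O,h}W^{V,h}\mathbf x^j, \tag{1}
$$

where $W^{Q,h},W^{K,h},W^{V,h}\in\mathbb R^{d_a\times d}$ and $W^{O,h}\in\mathbb R^{d\times d_a}$. The network composes $L$ such layers with separate weights and a common mask. We write $y(X)$ for a fixed coordinate $p$ of its output at a fixed position $o$.

With the all-ones mask, this is the residual network treated in the appendix of Levine et al. (2020). We adopt their relaxations, omitting softmax, ReLU and layer normalization.

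### 2.2 Assumptions on the mask

Call $M$ *nondegenerate* if all its principal minors are nonzero. Every causal mask, meaning a lower triangular one with positive diagonal, is nondegenerate. So is every positive definite mask, and almost every positive weighting of any directed graph with self-loops.

For such a mask, the *radius* $\Delta$ is the least integer for which row $o$ of $M^\Delta$ is positive. It is the number of hops that every token needs to reach the output, and we assume it is finite. All masks in table 1 have $\Delta\le2$ for $o=N$.

## 3 Measures of capacity for functions and for masks

Let $(A,B)$ be a partition of $[N]$ into nonempty sets, and write $X_A=(\mathbf x^i)_{i\in A}$. The *separation rank* $\mathrm{sep}(y;A,B)$ is the least $R$ for which $y=\sum_{\nu=1}^R g_\nu(X_A)g'_\nu(X_B)$ with arbitrary functions $g_\nu,g'_\nu$ (Beylkin and Mohlenkamp, 2002). Applying arbitrary maps to $X_A$ and to $X_B$ separately cannot increase it.

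Write $M[I,J]$ for the submatrix with rows $I$ and columns $J$. The *outflow* of a set $S\subseteq[N]$ is

$$
\kappa(S)=\min_{Z\subseteq[N]}\Big\{|Z|+d_a\operatorname{rank}M[S^c\setminus Z,\;S\setminus Z]\Big\}.
$$

Each unit of rank carries one $d_a\times d_a$ key-value summary per head, which is as many numbers as $d_a$ tokens hold. A single token can send or receive only its own $d$ numbers, so it may be cheaper to pay for a set $Z$ of tokens individually.

For real $t\ge1$, define

$$
\mathrm{cut}_t=\min_{\substack{A',B'\subseteq[N]\\A'\cap B'=\emptyset}}\Big\{|A\setminus A'|+|B\setminus B'|+t\big(\kappa(A')+\kappa(B')\big)\Big\}.
$$

The two sides simulate $A'$ and $B'$ privately and the other tokens jointly. They pay once for each input that they give up, and at every layer for the outflow. From the definition,

$$
\mathrm{cut}_t\le\min(|A|,|B|),\qquad \mathrm{cut}_s\le\mathrm{cut}_t\le\tfrac ts\,\mathrm{cut}_s\quad(1\le s\le t). \tag{2}
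$$

A finite radius implies $\mathrm{cut}_1\ge1$.

## 4 The effect of the mask on depth-efficiency

### 4.1 The min-cut law

Set $L_{\rm th}=\log_3(d\cdot\mathrm{cut}_1)$ and

$$
\Phi(L)=\begin{cases}3^L\,(1+L_{\rm th}-L), & L\le L_{\rm th},\\[2pt] d\,t\cdot\mathrm{cut}_t\ \text{ with } t=1+L-L_{\rm th}, & L\ge L_{\rm th}.\end{cases}
$$

Logarithms without a base are natural, and all implied constants are absolute.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $M$ be nondegenerate with radius $\Delta$, let $d\ge30$ and $L\ge\Delta+3$, and let $H$ and $(A,B)$ be arbitrary. For all weights outside a set of Lebesgue measure zero,*

$$
c\,\Phi(L-\Delta)\;\le\;\log\mathrm{sep}(y;A,B)\;\le\;C\,\Phi(L).
$$

*Proof sketch.* For the upper bound, we unfold the network from its last layer and expand in monomials of the messages that cross a cut. For the lower bound, the early layers compute a bilinear form in the two sides. Its matrix is the transfer matrix of a relay network, and has rank $\Omega(d\cdot\mathrm{cut}_t)$. The remaining layers raise this form to a high power. The full proofs are in appendices A and B.

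One layer changes $\Phi$ by at most a constant factor, so the bounds match whenever $\Delta$ is bounded. By (2), they also match for any radius once $L\ge L_{\rm th}+2\Delta$. In particular,

$$
\log\mathrm{sep}(y;A,B)=\Theta\big(dL\cdot\mathrm{cut}_L\big)\qquad\text{for }L\ge2L_{\rm th}+2\Delta. \tag{3}
$$

Appendix A also gives, for every mask, width, depth and choice of weights,

$$
\log\mathrm{sep}(y;A,B)\le3\,dL\cdot\mathrm{cut}_L. \tag{4}
$$

All blocks of the all-ones mask have rank at most one. An unmasked network therefore has $\log\mathrm{sep}\le6L^2dd_a$, whatever the partition and the context length. This is the only bound on unmasked networks that we use.

### 4.2 The law holds for the network's decisions

A high separation rank need not affect predictions. An odd power of an inner product has high separation rank, but has the same sign as the inner product. The next theorem shows that the dependencies counted in theorem 1 can be present in the sign alone.

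**Theorem 2.** *In the setting of theorem 1, assume $L-\Delta\ge10L_{\rm th}$. There are a nonempty open set of weights and a finite set of inputs, on which $y$ does not vanish, such that every function $\tilde y$ with the same signs as $y$ on these inputs satisfies*

$$
\log\mathrm{sep}(\tilde y;A,B)=\Omega\big(\Phi(L-\Delta)\big).
$$

*Proof sketch.* We replace the power by a Chebyshev polynomial, using depth to create oscillation as in Telgarsky (2016). The resulting sign matrix has small spectral norm, and the bound of Forster (2002) applies. The full proof is in appendix B.3.

## 5 Depth-efficiency regimes under common masks

In this section $o=N$, and unspecified mask entries are zero. For $T\subseteq[N]$, let $\partial T$ be the number of $j<N$ such that exactly one of $j,j+1$ lies in $T$.

**Proposition 1.**

*(a) For the standard causal mask, $M_{ij}=1$ for $j\le i$, and for its decaying versions $M_{ij}=\lambda^{i-j}$ with $\lambda>0$,*

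$$
\mathrm{cut}_t=\min_{T\subseteq[N]}\big\{|A\triangle T|+t\,d_a\,\partial T\big\}.
$$

*If $A$ and $B$ alternate in $k\ge2$ blocks of length $\ell$, this lies between $\lfloor k/2\rfloor\min(\ell,td_a)$ and $k\min(\ell,td_a)$.*

*In (b)–(d), $A$ and $B$ are the first and second halves of $[N]$, only entries with $j\le i$ are nonzero, and $2\le\omega\le N/4$.*

*(b) If $M_{ij}=1$ when $i-j\le\omega$ or $i=N$, then $\mathrm{cut}_t=\Theta(\min(N,t\omega))$.*

*(c) If $M_{ij}=1$ when $i-j\le\omega$ or $\omega$ divides $i-j$, then $\mathrm{cut}_t=\Theta(\min(N,td_a\omega))$.*

*(d) If $M_{ij}=1/(i-j+1)$, then $\mathrm{cut}_t=N/2$.*

The proof is in appendix C. Together with (3), it yields table 1.

Part (a) shows that a decoder does not treat all partitions alike. In the deep regime it has a characteristic length $Ld_a$: shorter blocks contribute in proportion to their size, and longer blocks only through their endpoints. Part (c) shows that thinning the causal mask to a strided one multiplies the log separation rank by a factor of order $\omega$, for long contexts.

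In the following corollaries, the competing network has depth $L'$, width $d'$ and $H'$ heads. It may begin with an arbitrary nonlinear, position-dependent embedding of each token, so a comparison of polynomial degrees does not apply.

**Corollary 1.** *Take the standard causal mask, $d\ge30$ and $4\le L\le\log_3N$. For almost all weights, the odd–even partition has $\log\mathrm{sep}=\Omega(3^L)$. Any unmasked network that realizes $y$ has $L'd'=\Omega(3^{L/2})$.*

*Proof.* Here $\Delta=1$ and $\mathrm{cut}_1\ge\lfloor N/2\rfloor$, so $L\le L_{\rm th}$. Apply theorem 1 and (4). ∎

Thus, at a fixed width, the double-exponential regime lasts arbitrarily long as the context grows.

**Corollary 2.** *Take the standard causal mask, $d\ge30$, $L\ge1+20\log_3d$ and even $N\ge2Ld_a$. For an open set of weights, any network with the standard causal mask or no mask that reproduces the sign of $y$ satisfies*

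$$
L'^2d'^2/H'=\Omega\big(L^2d^2/H\big).
$$

*Proof.* For the two halves, $\mathrm{cut}_t=td_a$ when $t\le L$, so $L_{\rm th}\le2\log_3d$ and $\Phi(L-1)=\Omega(L^2dd_a)$. Apply theorem 2 and (4). ∎

The parameter count is proportional to $Ld^2$. With the same number of heads, dividing the depth by $\lambda$ therefore multiplies the required size by $\Omega(\lambda)$. Depth keeps an advantage arbitrarily far beyond the threshold.

## 6 Discussion

In unnormalized self-attention, the depth threshold depends on the width only through its product with a cut of the mask. The cut counts rank rather than edges, which is why removing edges can increase it. Conclusions about saturation drawn from unmasked networks therefore do not automatically carry over to decoders.

The results have several limits. Our constants are large, so the bounds describe scaling and do not revise the empirical depth recommendations of Levine et al. (2020). The lower bounds use the residual connection and nondegeneracy, which excludes the all-ones mask. The bounds need not match when the radius is comparable to the depth. Theorem 2 holds on an open set of weights, and we do not claim it almost everywhere. Softmax attention, and masks that vary between layers, remain to be analyzed.

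## References

- S. Avestimehr, S. Diggavi, D. Tse (2011). Wireless network information flow: a deterministic approach. arXiv:0906.5394.
- I. Beltagy, M. Peters, A. Cohan (2020). Longformer: the long-document Transformer. arXiv:2004.05150.
- G. Beylkin, M. Mohlenkamp (2002). Numerical operator calculus in higher dimensions. *PNAS* 99.
- L. Chen, B. Peng, H. Wu (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- R. Child, S. Gray, A. Radford, I. Sutskever (2019). Generating long sequences with sparse Transformers. arXiv:1904.10509.
- T. Dao, A. Gu (2024). Transformers are SSMs. *ICML*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65.
- K. Gai, X. Li, S. Zhang (2026). Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913.
- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret (2020). Transformers are RNNs. *ICML*.
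- M. Kim, M. Médard (2010). Algebraic network coding approach to deterministic wireless relay networks. arXiv:1001.4431.
- Y. Levine, N. Wies, O. Sharir, H. Bata, A. Shashua (2020). The depth-to-width interplay in self-attention. arXiv:2006.12467.
- Y. Levine, D. Yakira, N. Cohen, A. Shashua (2018). Deep learning and quantum entanglement. *ICLR*.
- N. Razin, T. Verbin, N. Cohen (2023). On the ability of graph neural networks to model interactions between vertices. arXiv:2211.16494.
- C. Sanford, D. Hsu, M. Telgarsky (2023). Representational strengths and limitations of Transformers. arXiv:2306.02896.
- S. Sullivant, K. Talaska, J. Draisma (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.
- Y. Sun et al. (2023). Retentive network. arXiv:2307.08621.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- N. Wies, Y. Levine, D. Jannai, A. Shashua (2021). Which Transformer architecture fits my data? A vocabulary bottleneck in self-attention. arXiv:2105.03928.

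## A Upper bounds on the separation rank

Throughout the appendices, $r_t=d\cdot\mathrm{cut}_t$. Thus $r_1=3^{L_{\rm th}}$ and $r_1\le r_t\le tr_1$.

### A.1 Unfolding the network along a cut

**Lemma 1.** *Let $A',B'$ be disjoint, and put $\varepsilon=|A\setminus A'|+|B\setminus B'|$ and $\kappa=\kappa(A')+\kappa(B')$. For every mask and all weights,*

$$
\mathrm{sep}(y;A,B)\le\binom{d\varepsilon+3^L}{3^L}\prod_{l=1}^L\binom{d\kappa+3^l}{3^l}^2.
$$

*Proof.* Call $f(X_S)g(X_T)$ an *$(S,T)$-product of degree $m$* if $f,g$ are polynomials with $\deg f+\deg g\le m$.

We use the following exchange rule. If $S\cup T=[N]$, then an $(S\cup U,T\cup U)$-product of degree $m$ is a sum of at most $\binom{d|U|+m}{m}$ $(S,T)$-products of degree $m$. To see this, expand $f$ in monomials of $X_{U\setminus S}$ and $g$ in monomials of $X_{U\setminus T}$, and move each monomial to the other factor. The two sets of variables are disjoint and have total size at most $d|U|$.

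Now let $S=[N]\setminus B'$ and $T=[N]\setminus A'$. Let $Z_A,Z_B$ attain $\kappa(A'),\kappa(B')$, and let $U=Z_A\cup Z_B$, so that $|U|\le\kappa$. Consider one layer and a position $i\in T$. The only terms of (1) that are not functions of $X_{T\cup U}$ have $j\in A'\setminus Z_A$. We express the sum of the terms with $j\in A'\setminus Z_A$ through *messages*.

- For $i\in T\cap Z_A$, the $d$ coordinates of this sum are messages.
- For $i\in T\setminus Z_A$, factor the block $M[T\setminus Z_A,A'\setminus Z_A]$, of rank $\varrho$, as $M_{ij}=\sum_{\nu\le\varrho}\pi_{i\nu}\pi'_{\nu j}$. The sum equals
$$
\sum_{h,\nu}\pi_{i\nu}W^{O,h}\,\Sigma_{h\nu}\,W^{Q,h}\mathbf x^i,\qquad \Sigma_{h\nu}=\sum_{j\in A'\setminus Z_A}\pi'_{\nu j}\,(W^{V,h}\mathbf x^j)(W^{K,h}\mathbf x^j)^\top.
$$
The $Hd_a^2\varrho=dd_a\varrho$ entries of the matrices $\Sigma_{h\nu}$ are messages.

This gives at most $d\kappa(A')$ messages, all polynomials in $X_{S\cup U}$. The layer outputs on $T$ are affine in these messages, with coefficients polynomial in $X_{T\cup U}$, and each term has degree at most 3 in $X$. Symmetrically, the outputs on $S$ are affine in at most $d\kappa(B')$ messages that are polynomials in $X_{T\cup U}$.

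Substitute these expressions into an $(S,T)$-product of degree $m$ in the layer outputs, and expand in monomials of the messages. We obtain at most $\binom{d\kappa+m}{m}$ terms, each an $(S\cup U,T\cup U)$-product of degree $3m$. By the exchange rule, the result is a sum of at most $\binom{d\kappa+3m}{3m}^2$ $(S,T)$-products of degree $3m$ in the layer inputs.

The coordinate $y$ is an $(S,T)$-product of degree 1 in the outputs of the last layer. Unfolding all $L$ layers gives the product over $l$. A final exchange, with $(A,B)$ in place of $(S,T)$ and $U=(A\setminus A')\cup(B\setminus B')$, gives the first factor. ∎

Inequality (4) follows from $\binom{x+m}{m}\le(m+1)^x$ and $2\log(3^L+1)\le3L$.

### A.2 Proof of the upper bound in theorem 1

For integers $x\ge0$, $m\ge1$ and a positive real $\bar x\ge x$, the estimate $\binom nk\le(en/k)^k$ gives

$$
\log\binom{x+m}{m}\le\min(\bar x,m)\,\log\frac{2e\max(\bar x,m)}{\min(\bar x,m)}.
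$$

If $L\le L_{\rm th}$, use a pair attaining $\mathrm{cut}_1$ in lemma 1, with $\bar x=r_1$. A factor with $m=3^l$ has logarithm $O(3^l(1+L_{\rm th}-l))$, and these sum to $O(\Phi(L))$.

If $L>L_{\rm th}$, use a pair attaining $\mathrm{cut}_t$, where $t=1+L-L_{\rm th}$. Then $d\varepsilon\le r_t\le3^{t-1}r_1=3^L$, so the first factor has logarithm $O(tr_t)$. For the other factors take $\bar x=r_t/t\ge r_1/t$. Those with $3^l\le\bar x$ contribute $O(\bar x)$ in total. The rest have $1<3^l/\bar x\le t3^{t-1}$, so there are $O(t)$ of them, each contributing $O(t\bar x)$. The total is $O(tr_t)=O(\Phi(L))$. ∎

## B Lower bounds on the separation rank

### B.1 Preliminaries

**One weight assignment suffices.** The separation rank of a polynomial is the rank of its coefficient matrix, with rows indexed by monomials in $X_A$ and columns by monomials in $X_B$. For $y$, the entries of this matrix are polynomials in the weights. Its maximal rank is therefore attained outside a null set. Levine et al. (2020) use the same reduction.

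**Relay networks.** Consider a directed acyclic graph, and let $\Omega_{vu}$ be the real weight of the edge $u\to v$ (zero if absent). Its vertices are divided into *sources*, which have no incoming edges, *sinks*, which have no outgoing edges, and *relays*, which carry adjustable real *gains*. The *transfer matrix* has a row per sink and a column per source. Each entry is the sum, over paths from the source to the sink, of the product of the weights and gains on the path. A *cut* is a vertex set $\mathcal S$ containing all sources and no sinks. Its *rank* is that of $\Omega[\mathcal S^c,\mathcal S]$.

The next claim is a form of the max-flow min-cut theorem for linear relay networks (Avestimehr et al., 2011; Kim and Médard, 2010). We include a proof over $\mathbb R$.

**Claim 1.** *If every cut has rank at least $\mu$, then the transfer matrix has rank at least $\mu$ for generic gains.*

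*Proof.* We induct on the number of relays. With none, the transfer matrix is the matrix of the only cut. Otherwise, pick a relay $v$ with gain $x$, and write the transfer matrix as $T_0+x\,\mathbf u\mathbf v^\top$. Here $\mathbf u$ is the transfer from $v$ to the sinks, and $\mathbf v$ is the transfer from the sources to $v$.

Deleting the incoming edges of $v$ and making it a source gives the transfer matrix $T_0$ with the column $\mathbf u$ appended. Deleting its outgoing edges and making it a sink gives $T_0$ with the row $\mathbf v^\top$ appended. Every cut matrix of these two networks is a cut matrix of the original. By induction, both extended matrices have rank at least $\mu$ for generic values of the other gains.

If $\operatorname{rank}T_0\ge\mu$, take $x=0$. Otherwise $\operatorname{rank}T_0=\mu-1$, and $\mathbf u$ and $\mathbf v^\top$ lie outside its column and row spaces, so $x=1$ gives rank $\mu$. A rank lower bound that holds at one point holds generically. ∎

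**One orbit can replace independent gains.** The next claim is an analogue of Kronecker substitution, for a map that one attention head can compute. A polynomial is *multi-affine* if it has degree at most one in each scalar variable.

**Claim 2.** *If $M$ is nondegenerate, there is $\theta\in\mathbb R^N$ such that the map $\phi(\gamma)_i=\gamma_i\,(\theta+M\gamma)_i$ has the following property. For every nonzero multi-affine polynomial $F$ on $(\mathbb R^N)^{k+1}$, the polynomial $F(\gamma,\phi(\gamma),\dots,\phi^{k}(\gamma))$ is nonzero.*

*Proof.* For $S\subseteq[N]$, let $\gamma^S$ equal $-M[S,S]^{-1}\theta_S$ on $S$ and zero elsewhere. Then $\phi(\gamma^S)=0$. The quantities $\gamma^S_i$ for $i\in S$, and $(\theta+M\gamma^S)_i$ for $i\notin S$, are nonzero linear forms in $\theta$. Choose $\theta$ so that none of them vanishes.

Row $i$ of the Jacobian of $\phi$ at $\gamma^S$ is a nonzero multiple of row $i$ of $M$ if $i\in S$, and of the $i$th unit vector otherwise. Since $\det M[S,S]\ne0$, the Jacobian is invertible. Hence $\phi$ has a continuous local inverse $\psi^S$ near $0$ with $\psi^S(0)=\gamma^S$.

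Consider the $2^N\times2^N$ matrix $\Psi(\eta)_{S,T}=\prod_{i\in T}\psi^S(\eta)_i$. At $\eta=0$, an entry is nonzero exactly when $T\subseteq S$. So $\Psi(0)$ is triangular with nonzero diagonal, and $\Psi(\eta)$ is invertible near $0$.

Now induct on $k$, the case $k=0$ being trivial. Expand $F$ in its first argument as $F=\sum_T\big(\prod_{i\in T}\gamma_i\big)F_T$. Suppose that $F$ vanishes on every orbit. Substituting $\gamma=\psi^S(\eta)$ gives

$$
\sum_T\Psi(\eta)_{S,T}\,F_T\big(\eta,\dots,\phi^{k-1}(\eta)\big)=0\qquad\text{for all }S.
$$

Thus each $F_T(\eta,\dots,\phi^{k-1}(\eta))$ vanishes near $0$, and hence identically. By induction every $F_T$ is zero, so $F=0$. ∎

### B.2 Proof of the lower bound in theorem 1

The following lemma is proved in B.4.

**Lemma 2.** *Let $M$ be nondegenerate with radius $\Delta$, let $d\ge30$, and let $n\ge0$ be an integer. There are an integer $r\ge\max\{3,\;r_{\max(n,1)}/900\}$, weights for $\Delta+3+25n$ layers, and affine maps $a\mapsto X_A$, $b\mapsto X_B$ on $\mathbb R^r$ with the following property. After these layers, coordinate $p$ equals $\langle a,b\rangle$ at position $o$ and zero at all other positions.*

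Suppose $m=L-\Delta-3-25n\ge0$ layers remain. In each, use a single head whose query, key, value and output are coordinate $p$. Since $M_{oo}\ne0$, it can apply $u\mapsto u+\lambda u^3$ at position $o$ for any $\lambda$, leaving zero elsewhere.

With $\lambda=1$, the output is a polynomial in $\langle a,b\rangle$ with leading term $\langle a,b\rangle^{3^m}$. Powers of an inner product are also the witness used by Levine et al. (2020). The coefficient matrix is diagonal, and counting its entries of top degree gives

$$
\mathrm{sep}(y;A,B)\ge\binom{r-1+3^m}{3^m}\ge\max\Big\{\Big(1+\frac{r-1}{3^m}\Big)^{3^m},\ \Big(1+\frac{3^m}{r-1}\Big)^{r-1}\Big\}. \tag{5}
$$

Put $\tilde L=L-\Delta$. If $\tilde L\le L_{\rm th}$, take $n=0$, so that $m=\tilde L-3$ and $r-1\ge r_1/1350$. The first term of (5) and concavity give

$$
\log\mathrm{sep}\ge\frac{3^m}{1350}\log\Big(1+\frac{r_1}{3^m}\Big)=\Omega(\Phi(\tilde L)).
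$$

Otherwise let $t=1+\tilde L-L_{\rm th}$ and $n=\lfloor(t-1)/50\rfloor$. Since $L_{\rm th}>3$,

$$
m\ge L_{\rm th}-3+(t-1)/2\ge0. \tag{6}
$$

Also $\max(n,1)\ge t/101$, so (2) gives $r-1\ge c_0r_t$ for an absolute $c_0\in(0,1)$. The function $x\log(1+3^m/x)$ is increasing in $x$. Hence the second term of (5), with (6) and $r_t\le tr_1$, gives

$$
\log\mathrm{sep}\ge c_0r_t\log\Big(1+\frac{3^{(t-7)/2}}{t}\Big)=\Omega(tr_t)=\Omega(\Phi(\tilde L)).
$$

By B.1, the bound holds for almost all weights. ∎

### B.3 Proof of theorem 2

We use the theorem of Forster (2002): a real matrix with sign pattern $\Sigma\in\{\pm1\}^{k\times k}$ has rank at least $k/\|\Sigma\|$, where $\|\cdot\|$ is the spectral norm.

Keep $\tilde L,t,n,m$ from the last case of B.2. By setting coordinates to zero if necessary, we may assume $3\le r\le r_t$ and $r=\Omega(r_t)$. Let $Q$ be the largest power of two with $81r^3Q^4\le9^m$. We have $2m\ge\tilde L-3$ by (6), and $r\le\tilde L\,3^{\tilde L/10}$. Therefore

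$$
9^m/(81r^3)\ge3^{0.7\tilde L-7}/\tilde L^3.
$$

Since $\tilde L\ge30$, it follows that $Q\ge2$ and $\log Q=\Omega(\tilde L)$.

In the remaining layers, indexed $k=0,\dots,m-1$, take $\lambda=-\frac43\,9^k$. By the triple-angle formula, together they send $x\in[0,1]$ to $3^{-m}\sin(3^m\arcsin x)$. For $v,v'\in\{0,\dots,Q-1\}^{r-1}$, take $a=\frac{2\pi}{Q3^m}(v,\frac12)$ and $b=(v',1)$. Then

$$
x=\langle a,b\rangle=\frac{\pi\,(2\langle v,v'\rangle+1)}{Q\,3^m}\le\frac{2\pi rQ}{3^m}<1.
$$

The angle $3^mx$ is at distance at least $\pi/Q$ from $\pi\mathbb Z$. By the choice of $Q$, and since $8\pi^2<81$,

$$
0\le3^m(\arcsin x-x)\le3^mx^3<\pi/Q.
$$

So the output is nonzero and has sign $\chi(\langle v,v'\rangle)$, where $\chi(k)=\operatorname{sign}\sin(\pi(2k+1)/Q)$.

Since $\chi(k+Q/2)=-\chi(k)$, only odd frequencies occur in the Fourier expansion of $\chi$ on $\mathbb Z/Q$. By Parseval and Cauchy–Schwarz, the absolute values of its coefficients sum to at most $\sqrt Q$. An odd $j$ is invertible modulo $Q$, so the matrix $\big(e^{2\pi\mathrm i\,j\langle v,v'\rangle/Q}\big)_{v,v'}$ is $Q^{(r-1)/2}$ times a unitary matrix. The sign matrix therefore has norm at most $Q^{r/2}$.

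By Forster's theorem, any $\tilde y$ with these signs has separation rank at least $Q^{(r-2)/2}=\exp(\Omega(tr_t))$. The finitely many signs are strict, so they persist in a neighborhood of the weights. ∎

### B.4 Technical lemmas

Put $D=\lfloor d/10\rfloor$ and $w=\min(d_a,D)$. Then $D\ge\max(3,d/13)$ and $w\ge d_a/13$. By symmetry, assume $\kappa(B)\ge\kappa(A)$.

We first choose keys and queries that realize the outflow of all sets simultaneously.

**Lemma 3.** *There are $\rho^i,\sigma^i\in\mathbb R^w$, $i\in[N]$, such that the matrix $W_{ij}=M_{ij}\langle\rho^i,\sigma^j\rangle$ satisfies:*

*(i) all principal minors of $W$ and of $G=I+W$ are nonzero;*

*(ii) $\operatorname{rank}W[S^c,S]\ge\kappa(S)/13$ for every $S\subseteq[N]$.*

*Proof.* Each condition holds generically if it holds for one choice, so we check them separately. For (i), the choices $W=M$ and $W=0$ suffice.

For (ii), $W[S^c,S]$ is the transfer matrix of the network with edges $j\to(j,k)\to(i,k)\to i$, for $j\in S$, $i\in S^c$ and $k\in[w]$. These edges have weights $1$, $M_{ij}$ and $1$, and the relays have gains $\sigma^j_k$ and $\rho^i_k$.

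Given a cut $\mathcal S$, let $Z$ consist of the $j\in S$ with some $(j,k)\notin\mathcal S$, and the $i\in S^c$ with some $(i,k)\in\mathcal S$. The cut matrix is a direct sum over the three stages of edges. The outer stages contribute rank $|Z|$. The middle stage contains a direct sum of $w$ copies of $M[S^c\setminus Z,S\setminus Z]$. So the cut has rank at least $\kappa(S)/13$, and claim 1 applies. ∎

Let $\mathbf c$ be row $o$ of $M(I+M)^{\Delta-1}M$. Its entries are positive, by the definition of $\Delta$. For vectors $\alpha_k,\beta_k\in\mathbb R^N$, $0\le k\le3n$, define

$$
W_k=\operatorname{diag}(\alpha_k)\,W\operatorname{diag}(\beta_k),\qquad F_0=F_0'=I,
$$

$$
F_\tau=(I+W_{3\tau-2})F_{\tau-1},\qquad F'_\tau=(I+W_{3\tau-1})F'_{\tau-1},
$$

$$
P=\Big(\sum_{\tau=0}^nF_\tau^\top\operatorname{diag}(\mathbf c)\,W_{3\tau}\,F'_\tau\Big)[A,B]. \tag{7}
$$

The matrices $F_\tau$ and $F'_\tau$ move the data of the two sides, and the middle factor pairs them.

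**Lemma 4.** *Every minor of $P$ is multi-affine in the entries of the $\alpha_k,\beta_k$. For some values of these vectors, $\operatorname{rank}P\ge\mathrm{cut}_{\max(n,1)}/69$.*

*Proof.* A scalar variable scales one row or column of one $W_k$. This matrix occurs at most once in each term of (7). Moreover, the terms containing it share all the factors on one side of it. So the variable enters $P$ affinely, with a coefficient matrix of rank at most one. This proves the first statement.

For $n=0$, take all-ones vectors. Then $\operatorname{rank}P=\operatorname{rank}W[A,B]\ge\kappa(B)/13\ge\mathrm{cut}_1/26$.

For $n\ge1$ we join two copies of the unrolled mask, one of them reversed, in the manner of trek separation (Sullivant et al., 2010). The sources are $(j,0)_B$ for $j\in B$, and the sinks are $(i,0)_A$ for $i\in A$. The relays are $(i,\tau)_A$ and $(i,\tau)_B$ for $i\in[N]$ and $1\le\tau\le n$. The edges, wherever both endpoints exist, are:

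- $(j,\tau)_B\to(i,\tau+1)_B$ and $(i,\tau+1)_A\to(j,\tau)_A$, of weight $G_{ij}$;
- $(j,\tau)_B\to(i,\tau)_A$, of weight $W_{ij}$.

*The transfer matrix is a value of $P$.* Collect nonzero gains at level $\tau$ into diagonal matrices $\Lambda_\tau$ on the $A$ side and $\Lambda'_\tau$ on the $B$ side. The transfer matrix is the $[A,B]$ block of

$$
\sum_{\tau=0}^n(\Lambda_\tau G\cdots\Lambda_1G)^\top\,W\,(\Lambda'_\tau G\cdots\Lambda'_1G).
$$

Let $E_\tau=\Lambda_\tau\cdots\Lambda_1$ and $E'_\tau=\Lambda'_\tau\cdots\Lambda'_1$, with $E_0=E'_0=I$. Choose the $\alpha_k,\beta_k$ so that

$$
W_{3\tau-2}=E_{\tau-1}^{-1}WE_{\tau-1},\quad W_{3\tau-1}=(E'_{\tau-1})^{-1}WE'_{\tau-1},\quad\operatorname{diag}(\mathbf c)W_{3\tau}=E_\tau WE'_\tau.
$$

By induction, $E_\tau F_\tau=\Lambda_\tau G\cdots\Lambda_1G$, and likewise with primes. So $P$ equals the transfer matrix. By claim 1, it remains to show that if a cut $\mathcal S$ has rank $\mu$, then $\mathrm{cut}_n\le69\mu$.

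*From a cut of the network to a cut of the mask.* Let $A_\tau$ be the set of $i$ for which $(i,\tau)_A$ is a vertex outside $\mathcal S$. Let $B_\tau$ be the set of $j$ with $(j,\tau)_B\in\mathcal S$. Then $A_0=A$ and $B_0=B$. Up to transposition, the cut matrix contains each of

$$
\bigoplus_{\tau<n}G[A_{\tau+1}^c,A_\tau],\qquad\bigoplus_{\tau<n}G[B_{\tau+1}^c,B_\tau],\qquad\bigoplus_{\tau\le n}W[A_\tau,B_\tau]
$$

as a submatrix, so each has rank at most $\mu$. By lemma 3(i), the third gives $\sum_{\tau\le n}|A_\tau\cap B_\tau|\le\mu$.

For any sets $S,S'$, the matrix $G[S'^c,S]$ contains the principal submatrix of $G$ on $S\setminus S'$. It also contains all but $|S'\setminus S|$ rows of $W[S^c,S]$. Hence

$$
\operatorname{rank}G[S'^c,S]\ge\max\big\{|S\setminus S'|,\ \kappa(S)/13-|S'\setminus S|\big\}. \tag{8}
$$

By the first term of (8), the sequences $(A_\tau)$ and $(B_\tau)$ undergo at most $2\mu$ deletions in total. Insertions exceed deletions by $|A_n|+|B_n|-N\le|A_n\cap B_n|\le\mu$, so there are at most $3\mu$ insertions. The second term of (8) now gives

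$$
\sum_{\tau<n}\big(\kappa(A_\tau)+\kappa(B_\tau)+|A_\tau\cap B_\tau|\big)\le13(2\mu+3\mu)+\mu=66\mu.
$$

Choose $\tau<n$ with the smallest summand, and let $A'=A_\tau$ and $B'=B_\tau\setminus A_\tau$. Removing a token from a set raises its outflow by at most one, since the token can be added to $Z$. Thus $n(\kappa(A')+\kappa(B'))\le66\mu$. Also $|A\setminus A'|+|B\setminus B'|\le2\mu+\mu$. Hence $\mathrm{cut}_n\le69\mu$. ∎

*Proof of lemma 2.* Take a nonzero minor of $P$ of the size given by lemma 4, and apply claim 2 to it with the mask $M\oplus M$. We obtain $\theta,\theta',\alpha_0,\beta_0\in\mathbb R^N$ such that the rank bound of lemma 4 holds along the orbit

$$
\alpha_{k+1}=\alpha_k\odot(\theta+M\alpha_k),\qquad\beta_{k+1}=\beta_k\odot(\theta'+M\beta_k), \tag{9}
$$

where $\odot$ is the entrywise product. We now make the network compute the bilinear form with matrix $P$.

*Registers.* Divide the coordinates of each token into the following registers, which occupy at most $7D+9\le d$ coordinates. Matrices act on the position index.

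| Registers | Size of each | Initial values |
|---|---|---|
| $\mathbf a,\mathbf b$ | $D$ | $\mathbf a^i$ free for $i\in A$; $\mathbf b^j$ free for $j\in B$; zero otherwise |
| $\hat\rho,\hat\sigma$ | $w$ | $M^{-1}\rho$, $\ M^{-1}\sigma$ |
| $\mathbf q,\mathbf k,\mathbf g$ | $w$ | $\alpha_0^i\rho^i$, $\ \beta_0^i\sigma^i$, $\ 0$ |
| $\alpha,\beta,\hat\theta,\hat\theta'$ | 1 | $\alpha_0$, $\ \beta_0$, $\ M^{-1}(\theta-\mathbf 1)$, $\ M^{-1}(\theta'-\mathbf 1)$ |
| constant, $f$ | 1 | $1$, the indicator of position $o$ |
| $s,z,u$ | 1 | $0$, with $u$ placed at coordinate $p$ |

An *instruction* adds $\pm\sum_jM_{ij}\langle\xi^i,\zeta^j\rangle v^j$ to a register at each position $i$, where $\xi,\zeta,v$ are linear functions of a token. If either $\xi$ or $v$ has dimension at most $d_a$, one layer executes the instruction, by splitting the other dimension among the $H$ heads. All instructions below have this form, with the constant register supplying any missing factor. The residual connection preserves the other registers.

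*Tick* takes 6 layers. Subtract $\alpha^i\sum_jM_{ij}\hat\rho^j=\alpha^i\rho^i$ from $\mathbf q^i$, and likewise $\beta^i\sigma^i$ from $\mathbf k^i$. Add $\alpha^i\sum_jM_{ij}(\alpha^j+\hat\theta^j)$ to $\alpha^i$, and likewise for $\beta$. Then add the new $\alpha^i\rho^i$ and $\beta^i\sigma^i$ to $\mathbf q^i$ and $\mathbf k^i$. This performs one step of (9). After $k$ ticks, $M_{ij}\langle\mathbf q^i,\mathbf k^j\rangle=(W_k)_{ij}$.

*Move $\mathbf a$* takes 1 layer. Add $\sum_jM_{ij}\langle\mathbf q^i,\mathbf k^j\rangle\mathbf a^j$ to $\mathbf a^i$, which multiplies $\mathbf a$ by $I+W_k$. *Move $\mathbf b$* is analogous.

*Meet* takes 3 layers. Starting from $\mathbf g=0$ and $s=0$, execute in order

$$
\mathbf g^i\mathrel{+}=\sum_jM_{ij}\langle\mathbf a^i,\mathbf b^j\rangle\mathbf k^j,\qquad s^i\mathrel{+}=\sum_jM_{ij}\langle\mathbf g^i,\hat\rho^j\rangle,\qquad z^i\mathrel{+}=\sum_jM_{ij}\alpha^js^j.
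$$

The second instruction gives $s^i=\langle\mathbf g^i,\rho^i\rangle$, so $\alpha^is^i=\sum_j(W_k)_{ij}\langle\mathbf a^i,\mathbf b^j\rangle$. The third adds $M$ times this vector to $z$.

*Clear* takes 2 layers. Repeat the second and then the first instruction of *Meet* with a minus sign. This restores $s=0$ and $\mathbf g=0$.

*The program.* Run *Meet* once, followed by $n$ rounds of

$$
\textit{Clear},\ \textit{Tick},\ \textit{Move }\mathbf a,\ \textit{Tick},\ \textit{Move }\mathbf b,\ \textit{Tick},\ \textit{Meet}.
$$

Each round takes 25 layers. Then add $Mz$ to $z$ in each of $\Delta-1$ layers, and finally add $f^i\sum_jM_{ij}z^j$ to $u^i$. The total is $\Delta+3+25n$ layers.

The meeting in round $\tau$ sees the data $F_\tau\mathbf a$ and $F'_\tau\mathbf b$, and uses $W_{3\tau}$. By the definition of $\mathbf c$, the program ends with $u^i=0$ for $i\ne o$ and

$$
u^o=\sum_{i\in A,\,j\in B}P_{ij}\langle\mathbf a^i,\mathbf b^j\rangle,
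$$

in terms of the initial data. This bilinear form has rank $r=D\operatorname{rank}P\ge r_{\max(n,1)}/(13\cdot69)$, and $r\ge D\ge3$. Linear substitutions on the two sides turn it into the standard inner product on $\mathbb R^r$. ∎

## C Proof of proposition 1 on common masks

We use two general facts. First, deleting a token lowers the rank of a block with disjoint row and column sets by at most one. Hence $\kappa(S)\ge\operatorname{rank}M[S^c,S]$. Second,

$$
\mathrm{cut}_t\ge\min_Z\Big\{|Z|+td_a\big(\operatorname{rank}M[B\setminus Z,A\setminus Z]+\operatorname{rank}M[A\setminus Z,B\setminus Z]\big)\Big\}. \tag{10}
$$

To see this, given $A',B'$, let $Z$ be the union of $A\setminus A'$, $B\setminus B'$ and the sets attaining $\kappa(A')$ and $\kappa(B')$. The two blocks in (10) are submatrices of the blocks in those outflows.

**(a)** Decay only rescales rows and columns, so take $\lambda=1$. For disjoint $I,J$, the rows of $M[I,J]$ are indicators of initial segments of $J$. Its rank is therefore the number of switches from $J$ to $I$ when $I\cup J$ is read in order.

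Taking $(A',B')=(T,T^c)$ gives "$\le$". Conversely, given $Z$, assign its tokens to sides without creating new switches. This yields $T$ with $A\triangle T\subseteq Z$ and with $\partial T$ equal to the sum of ranks in (10), which gives "$\ge$".

For alternating blocks, $T=A$ and $T=\emptyset$ give the upper bound. For the lower bound, take $\lfloor k/2\rfloor$ disjoint pairs of adjacent blocks. Each pair contains either a switch of $T$ or $\ell$ elements of $A\triangle T$.

In the remaining cases $\kappa(B)=0$, so $\mathrm{cut}_t\le\min(N/2,\,t\kappa(A))$. Let $Z_0$ be the last $\omega$ tokens of $A$.

**(b)** The choice $Z=Z_0\cup\{N\}$ gives $\kappa(A)\le\omega+1$.

For the lower bound, fix disjoint $A',B'$, and consider the $\omega-1$ residue classes modulo $\omega$ that do not contain $N$. A class that misses $A\cap A'$ or misses $B\cap B'$ contributes at least $\lfloor N/2\omega\rfloor$ to $|A\setminus A'|+|B\setminus B'|$. Every other class contains some $j\in A'$ with $j+\omega\in[N]\setminus A'$. These columns $j$ and rows $j+\omega$ form a triangular submatrix with unit diagonal, so $\kappa(A')$ is at least the number of such classes. Thus $\mathrm{cut}_t\ge(\omega-1)\min(t,\lfloor N/2\omega\rfloor)$.

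**(c)** The block $M[B,A\setminus Z_0]$ is a direct sum of $\omega$ all-ones matrices, one per residue class. Hence $\kappa(A)\le\omega+d_a\omega$.

Each summand has at least $\lfloor N/2\omega\rfloor-1\ge N/(6\omega)$ rows and columns. It contributes one to the rank in (10) unless $Z$ contains all its rows or all its columns. Thus $\mathrm{cut}_t\ge\omega\min(td_a,N/(6\omega))$.

**(d)** The block $M[B,A]$ is a Cauchy matrix, so it has rank $N/2$. By (10), $\mathrm{cut}_t\ge N/2$. ∎
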